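# Lyapunov stability of linear difference equations with incommensurate delays: an exact algebraic criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize Lyapunov stability, in the uniform norm, of multivariable continuous-time difference equations with constant coefficients and finitely many constant delays. The ratios of the delays are arbitrary, and the characteristic roots may be multiple and may accumulate on the imaginary axis. The system is stable if and only if its normalized resolvent is bounded and the slopes of this resolvent satisfy an integral bound in each direction. For given rational relations among the delays, the stable systems form a computable semialgebraic set, which does not depend on the values of the delays. Outside this set, the worst-case response grows at least logarithmically. A stable system is asymptotically stable exactly when it has no imaginary characteristic root. Both properties are decidable when the coefficients and the delays are algebraic numbers.

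## 1. Introduction

This paper deals with the system

$$x(t)=\sum_{k=1}^N A_k\,x(t-r_k),\qquad t\ge0, \tag{1}$$

where the $A_k$ are constant real $n\times n$ matrices and the delays $r_k$ are positive constants. Such equations describe wave propagation on networks, and they govern the high frequencies of neutral systems.

Exponential stability of (1) is well understood. For rationally independent delays it is characterized by the Hale–Silkowski criterion, which does not involve the delays [1, 2]. Extensions cover switched coefficients [3], periodic coefficients [4] and scalar distributed delays [5]. Sufficient conditions in the form of matrix inequalities were given by Carvalho [6] and by Damak, Di Loreto, Lombardi and Andrieu [7].

Less is known about the first notion defined in [7], stability in the sense of Lyapunov. For commensurate delays it is decided by the Jordan form of one matrix [7, Theorem 1]. For other delays, the semidefinite inequality of [6, 7] bounds only an $L_2$-norm of the solution. The pointwise estimate in [7, Corollary 2] relies on an inversion in an algebra of summable measures, and it loses an arbitrarily small part of the decay rate. This inversion fails when characteristic roots approach the imaginary axis. The solution is then a combination of a growing number of initial values, with coefficients that are not summable. For the related boundary value problem for multi-indexed recursions [8], which we do not treat, the critical case is recorded as open in [9].

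The closest earlier results concern finite difference schemes. Kreiss [10] characterized their $L_2$-stability by a resolvent bound. In the maximum norm, Thomée [11] settled scalar schemes in one variable. Randles and Saloff-Coste [12] gave a sufficient condition for scalar schemes in several variables.

We prove that (1) is stable if and only if a Kreiss-type bound and one further inequality hold. From this we derive a finite algebraic test for stability, a logarithmic lower bound on the growth of unstable systems, a characterization of asymptotic stability, and the counterpart of the Hale–Silkowski theorem for Lyapunov stability. The test uses quantifier elimination, and no claim is made about its cost.

Section 2 expresses stability in terms of the fundamental solution. The criterion is given in Section 3 and made algebraic in Section 4. Section 5 treats asymptotic stability, and Section 6 treats robustness. The main step of the sufficiency proof is in the Appendix.

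We use the following notation. We put $r=\max r_k$ and $r_*=\min r_k$. Initial functions $\varphi$ are continuous on $[-r,0]$, with uniform norm $\|\varphi\|_c$. The solution $x(t,\varphi)$ equals $\varphi$ on $[-r,0)$ and may jump at $0$. The inverse Fourier transform of $G$ is $\check G$. For $w\in\mathbb R^d$, we write $\sigma^w=\operatorname{diag}(\sigma^{w_1},\dots,\sigma^{w_d})$. The constant $C$ may change from line to line.

*Definable* means globally subanalytic. This class of sets and functions contains the semialgebraic ones and the restrictions of analytic functions to compact boxes. It is closed under first-order definitions, hence under suprema, limits and derivatives. We need three facts from [13, Section 4].

- **(D1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(D2)** A definable family of nonempty sets has a definable selection.
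- **(D3)** A definable function of $\sigma>0$ is continuous and monotone near $0$. It either vanishes there or is asymptotic to $c\sigma^a$, with $c\ne0$ and $a\in\mathbb Q$. In a definable family, only finitely many exponents $a$ occur.

## 2. Difference equations with several delays

### 2.1. Propagation of jumps

Let $\ell_1,\dots,\ell_d$ be a basis of the additive group generated by the delays. Then

$$r_k=b_k\cdot\ell,\qquad b_k\in\mathbb Z^d .$$

We fix $b=(b_1,\dots,b_N)$ and let $\ell$ vary in the open cone

$$\Lambda=\{\ell\in\mathbb R^d:\ b_k\cdot\ell>0\text{ for all }k\}.$$

We call $\ell$ *generic* if its components are rationally independent. By construction, **every system (1) has a representation with a generic $\ell$**.

Put $\Xi_0=I$. For nonzero $m\in\mathbb Z^d$, let $\Xi_m$ be the sum of the products $A_{k_1}\cdots A_{k_j}$ over all words with $b_{k_1}+\dots+b_{k_j}=m$. These matrices do not depend on $\ell$; see also [3]. When $\Xi_m\ne0$, both $|m|$ and $m\cdot\ell$ are comparable to the length of any such word.

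The locally finite measure $\Xi=\sum_m\Xi_m\delta_{m\cdot\ell}$ is the convolution inverse of $I\delta_0-\sum_kA_k\delta_{r_k}$. Hence, for $t\ge0$,

$$x(t,\varphi)=(\Xi*\psi)(t),\qquad \psi(t)=\sum_kA_k\varphi(t-r_k)\mathbf 1_{[0,r_k)}(t). \tag{2}$$

### 2.2. Stability

For $T\ge0$, let

$$\Gamma(T)=\sup\{\|x(t,\varphi)\|:\ -r\le t<T,\ \|\varphi\|_c\le1\}.$$

Each $x(t)$ depends on finitely many values of $\varphi$. So $\Gamma$ is unchanged if all bounded initial functions are allowed, and therefore $\Gamma(T+T')\le\Gamma(T)\Gamma(T')$.

**Definition 1.** The system (1) is *stable* if $\Gamma$ is bounded. It is *asymptotically stable* if, in addition, $x(t,\varphi)\to0$ for every $\varphi$.

The following lemma relates stability to the condition

$$\sum_{|m|\le T}\|\Xi_m\|=O(T),\qquad T\to\infty. \tag{3}$$

**Lemma 1.** *If (3) holds, then (1) is stable for every $\ell\in\Lambda$. If $\ell$ is generic, then*

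$$\sum_{T\le m\cdot\ell\le T+1}\|\Xi_m\|\le C\,\Gamma(T+1),\qquad T\ge0, \tag{4}$$

*so that stability implies (3).*

**Proof.** Let $\gamma(t)$ be the norm of the solution operator $\varphi\mapsto x(t+\cdot)$ on bounded functions on $[-r,0)$. By (2),

$$\gamma(t)\le\bar\gamma(t):=1+C\sum_{t-2r\le m\cdot\ell\le t}\|\Xi_m\|.$$

Under (3), $\int_0^T\bar\gamma\le C_1T$ for $T\ge1$. Some $s\in[0,T]$ therefore satisfies $\bar\gamma(s)+\bar\gamma(T-s)\le2C_1$. It follows that $\gamma(T)\le\gamma(s)\gamma(T-s)\le C_1^2$.

If $\varphi$ is supported in $(-r_*,0)$, then $x=\Xi*\varphi$. For generic $\ell$ the points $t-m\cdot\ell$ are distinct, so the values of $\varphi$ at those in $(-r_*,0)$ can be chosen freely. Matching the signs of one entry of the $\Xi_m$ at a time gives

$$\sum_{t<m\cdot\ell<t+r_*}\|\Xi_m\|\le n^2\,\Gamma(T+1),\qquad -r_*<t<T+1 .$$

A bounded number of these intervals cover $[T,T+1]$. ∎

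## 3. Stability analysis

### 3.1. Resolvent conditions

For $\theta\in\mathbb R^d$, define

$$D(\sigma,\theta)=I-\sum_kA_k\mathrm e^{-\sigma r_k-\mathrm i\,b_k\cdot\theta},\qquad q=\det D,\qquad a=\sigma\operatorname{adj}D .$$

The *normalized resolvent* is $F=\sigma D^{-1}=a/q$. For $v\in\mathbb R^d$, let $\partial_v=v\cdot\nabla_\theta$ and

$$S_v(\sigma,\rho)=\sup_\theta\ \min_{|z|\le\rho}\|\partial_vF(\sigma,\theta+zv)\| .$$

This is the largest slope that $F$ sustains along a whole segment of direction $v$ and half-length $\rho$. We consider two conditions.

**(K)** $q(\sigma,\theta)\ne0$ for all $\sigma>0$ and all $\theta$, and $F$ is bounded on $(0,1]\times\mathbb R^d$.

**(V)** For every $v\in\mathbb R^d$, $\displaystyle\ \sup_{0<\sigma\le1}\int_0^1S_v(\sigma,\rho)\,d\rho<\infty$.

**Theorem 1.** *For every $\ell\in\Lambda$, condition (3) holds if and only if (K) and (V) hold. In particular, the system (1), written with a generic $\ell$, is stable if and only if (K) and (V) hold.*

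If the supremum over $\theta$ were taken outside the integral, (V) would follow from (K). Indeed, on a unit segment the entries of $F$ change monotonicity a bounded number of times. This is the mechanism used in [14] to prove the Kreiss theorem. Theorem 1 shows that the uniform norm requires exactly the exchange of this supremum with the integral.

Applied to the matrices $\mathrm e^{\mu r_k}A_k$, the theorem also tells when $\|x(t,\varphi)\|\le C\mathrm e^{-\mu t}\|\varphi\|_c$ holds with no loss in the rate $\mu$.

We start the proof with three remarks. First, $D(\sigma+\mathrm i\omega,\theta)=D(\sigma,\theta+\omega\ell)$. Thus (K) gives $q(s,\theta)\ne0$ for $\operatorname{Re}s>0$. Second, differentiating $D^{-1}$ shows that (K) implies

$$\|\partial_\theta^\alpha F\|\le C_\alpha\sigma^{-|\alpha|},\qquad 0<\sigma\le1. \tag{5}$$

Third, suppose that $q\ne0$ for $\sigma>0$. The Fourier coefficients of $D(s,\cdot)^{-1}$ are then holomorphic for $\operatorname{Re}s>0$, and they are given by the Neumann series for large $s$. Hence

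$$F=\sigma\sum_m\Xi_m\mathrm e^{-\sigma m\cdot\ell-\mathrm i\,m\cdot\theta},\qquad \|F(\sigma)\|_{\mathcal A}:=\sigma\sum_m\|\Xi_m\|\mathrm e^{-\sigma m\cdot\ell}<\infty. \tag{6}$$

Conversely, absolute convergence of this series implies that $D$ is invertible. So (3) holds if and only if $q\ne0$ for $\sigma>0$ and $\|F(\sigma)\|_{\mathcal A}$ is bounded on $(0,1]$.

### 3.2. Necessity

Fix $v$, and write $|H|_\rho=\max_{|z|\le\rho}\|H(\sigma,\theta+zv)\|$. The functions $q$, $a$ and

$$q^2\partial_vF=q\,\partial_va-a\,\partial_vq=-\sigma\operatorname{adj}D\,(\partial_vD)\operatorname{adj}D$$

are trigonometric polynomials in $\theta$. Their frequencies lie in a fixed set with at most $P=(N+1)^{2n}$ elements.

If $H$ is one of these functions, then $z\mapsto H(\sigma,\theta+\rho zv)$ solves a monic linear differential equation of order $P$ with constant coefficients. The coefficients do not depend on $(\sigma,\theta)$, and they stay in a compact set for $0\le\rho\le1$. By compactness, the following norms of its solutions are uniformly equivalent: the norm of the initial data, and any $C^k$- or $L_2$-norm on a fixed compact interval. In particular,

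$$|H|_\rho\asymp[H]_\rho:=\sum_{j<P}\rho^j\|\partial_v^jH(\sigma,\theta)\|,\qquad \rho|\partial_vH|_\rho\le C|H|_\rho . \tag{7}$$

Define

$$\Omega_v(\sigma,\rho)=\sup_\theta\frac{\rho\,|q^2\partial_vF|_\rho}{|q|_\rho^2}.$$

**Lemma 2.** *If $q\ne0$ for $\sigma>0$, then*

$$\int_0^1S_v(\sigma,\rho)\,d\rho\le\int_0^1\Omega_v(\sigma,\rho)\frac{d\rho}{\rho}\le C_v\|F(\sigma)\|_{\mathcal A}.$$

**Proof.** Evaluating $q^2\partial_vF$ at a point of the segment where $|q|$ is largest gives $\rho S_v\le\Omega_v$.

For the second inequality, put $f(z)=F(\sigma,\theta+\rho zv)$, $p(z)=q(\sigma,\theta+\rho zv)$ and $Y=p^2f'$. Sup norms are taken on $[-1,1]$. Let $\eta\ge0$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Set $\Phi=\eta p^2Y^*$. The equivalence of norms gives $\|\Phi\|_{C^2}\le C\|p\|_\infty^2\|Y\|_\infty$ and

$$\|Y\|_\infty^2\le C\int\eta\operatorname{tr}(Y^*Y)\,dz=C\int\operatorname{tr}(\Phi f')\,dz .$$

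Insert the series (6) and use $\|\hat\Phi(u)\|\le C\|\Phi\|_{C^2}/(1+u^2)$. This yields

$$\Omega_v(\sigma,\rho)\le C\sigma\sum_m\|\Xi_m\|\mathrm e^{-\sigma m\cdot\ell}\frac{\rho|m\cdot v|}{1+\rho^2|m\cdot v|^2}.$$

The integral of the last fraction against $d\rho/\rho$ is at most $\pi/2$. ∎

By (6) and Lemma 2, condition (3) implies (K) and (V).

### 3.3. Sufficiency

Call $c>0$ a *$(v,\delta)$-exponent* if, for all small $\sigma$, there is a segment $\{\theta+zv:|z|\le\delta\sigma^c\}$ on which $\|\partial_vF\|\ge\delta\sigma^{-c}$. The interval $\frac12\delta\sigma^c\le\rho\le\delta\sigma^c$ then contributes at least $\delta^2/2$ to the integral in (V). Distinct exponents give disjoint intervals for small $\sigma$. So (V) implies:

**(T)** For every $v$ and every $\delta>0$, there are finitely many $(v,\delta)$-exponents.

A *scale* is a family of matrices $M(\sigma)=E\sigma^w$, with $E\in GL_d(\mathbb R)$ and $w\in\mathbb Q_{\ge0}^d$. A *cutoff* is a compactly supported semialgebraic function $\chi:\mathbb R^d\to[0,1]$ of class $C^{4d}$.

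**Proposition 1.** *Assume (K) and (T), and let $\theta_0\in\mathbb R^d$. Let $\chi$ be a cutoff supported in a sufficiently small neighbourhood of $0$, and put $G(\sigma,\xi)=\chi(\xi)F(\sigma,\theta_0+\xi)$. Then:*

*i) there are finitely many scales $M_j$, and continuous functions $g_j$ vanishing at infinity, such that*

$$\sup_\xi\Big\|G(\sigma,\xi)-\sum_jg_j\big(M_j(\sigma)^{-1}\xi\big)\Big\|\longrightarrow0\qquad(\sigma\to0);$$

*ii) $\|\check G(\sigma,\cdot)\|_{L_1(\mathbb R^d)}$ is bounded as $\sigma\to0$.*

**Proof.** See the Appendix. ∎

Choose finitely many translates of such cutoffs whose $2\pi$-periodizations sum to $1$. The Fourier coefficients of the periodization of $G$ are, up to a constant factor, the values of $\check G$ on $\mathbb Z^d$. Since $G$ has a fixed compact support, $\check G=\check G*\phi$ for a fixed Schwartz function $\phi$. Hence $\sum_m\|\check G(m)\|\le C\|\check G\|_{L_1}$.

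Thus $\|F(\sigma)\|_{\mathcal A}$ is bounded as $\sigma\to0$. For the other $\sigma\le1$ it is bounded by (5). This proves (3) and completes the proof of Theorem 1.

**Example 1.** Even under (K), stability cannot be read from the determinant. Let $d=3$ and $\ell=(1,0,0)$. Put $z=\mathrm e^{-\sigma-\mathrm i\theta_1}$, $s_j=\sin^2(\theta_j/2)$ and $s=(s_2+s_3)/2$. For a real $\kappa$, consider

$$D=I-z\begin{pmatrix}1-s&\kappa s_2\\0&1-s^2\end{pmatrix}.$$

The determinant does not depend on $\kappa$. Both diagonal entries have modulus at least $1-\mathrm e^{-\sigma}$, and the first has modulus at least $s$. So (K) holds for all $\kappa$.

The symbols $1-s$ and $1-s^2$ have modulus less than $1$ except at the origin. There they have the form $1-p+o(p)$, with $p$ a positive definite homogeneous polynomial. Such symbols have convolution powers that are bounded in $\ell_1$ [12, Theorem 1.7]. So (3) holds for $\kappa=0$.

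Now let $\kappa\ne0$ and $\theta=(0,\sigma^cy_2,\sigma^cy_3)$, with $\frac14<c<\frac12$. Then $F_{12}$ tends to $2\kappa y_2^2/(y_2^2+y_3^2)$, with its derivatives, for $y\ne0$. This contradicts (T). Since (3) does not involve $\ell$, the corresponding system with any generic $\ell\in\Lambda$ is stable exactly when $\kappa=0$.

## 4. Algebraic test and growth of unstable systems

The integral in (V) can be removed. Let $\lambda_v(\sigma,\delta)$ be the supremum of $\rho'/\rho$ over the intervals $[\rho,\rho']\subset(0,1]$ on which $\Omega_v(\sigma,\cdot)>\delta$. Set it equal to $1$ if there is no such interval. Consider the condition

$$\sup_{0<\sigma\le1}\lambda_v(\sigma,\delta)<\infty\quad\text{for all }v\in\mathbb R^d\text{ and }\delta>0. \tag{8}$$

**Lemma 3.** *Assume (K). If (8) holds, so does (V). If (8) fails, there is $c>0$ such that $\|F(\sigma)\|_{\mathcal A}\ge c\log(1/\sigma)$ for all small $\sigma$.*

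**Proof.** The function $\Omega_v$ is definable on $(0,1]^2$. It is bounded by a constant $C_0$, by (7) and $\|a\|\le C|q|$. By (D1), each set $\{\rho:\Omega_v(\sigma,\rho)>\delta\}$ has at most $J$ components, for a fixed $J$. Thus

$$\delta\log\lambda_v(\sigma,\delta)\le\int_0^1\Omega_v\frac{d\rho}\rho\le J\int_0^{C_0}\log\lambda_v(\sigma,\delta')\,d\delta' .$$

Under (8), the nonincreasing definable function $\delta\mapsto\sup_\sigma\lambda_v(\sigma,\delta)$ grows at most like a power of $1/\delta$. The right side is then bounded, and Lemma 2 gives (V).

By (5), $\Omega_v\le C\rho/\sigma$, so $\lambda_v(\sigma,\delta)\le1+C/(\delta\sigma)$. If (8) fails, some $\lambda_v(\cdot,\delta)$ is therefore unbounded near $0$. By (D3) it grows like a positive power of $1/\sigma$. The left inequality and Lemma 2 give the claim. ∎

**Theorem 2.** *Fix $n$ and $b$, with $\Lambda\ne\emptyset$. There is a semialgebraic set $\mathcal S_b\subset(\mathbb R^{n\times n})^N$ such that, for every generic $\ell\in\Lambda$, the system (1) is stable if and only if $(A_1,\dots,A_N)\in\mathcal S_b$. A description of $\mathcal S_b$ by finitely many polynomial equations and inequalities with integer coefficients can be computed from $n$ and $b$.*

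**Proof.** Let $\mathcal S_b$ be the set defined by (3). By Lemma 1, it is the set of stable systems for every generic $\ell$.

Since (3) does not involve $\ell$, we may test it with an integer vector $\ell\in\Lambda$. By Theorem 1 and Lemma 3, it is equivalent to (K) and (8) for this vector. The two bounds need only be required for $\sigma\le\log2$.

The entries of $D$ and of all $\partial_v^jD$ are now polynomials, with coefficients in $\mathbb Z[\mathrm i]$, in the real variables

$$u=\mathrm e^{-\sigma},\qquad \cos\theta_i,\qquad \sin\theta_i,\qquad v_i,\qquad (A_k)_{ij}.$$

Condition (K) says that $q\ne0$ for $0<u<1$ and that $(1-u)D^{-1}$ is bounded for $\frac12\le u<1$. This is a first-order formula over the real field.

Condition (8) is unchanged if $\Omega_v$ is replaced by a comparable function, with constants that may depend on $v$. By (7), we may use the semialgebraic function

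$$\widetilde\Omega_v(u,\rho)=\sup_\theta\frac{(1-u)\,\rho\,[\operatorname{adj}D\,(\partial_vD)\operatorname{adj}D]_\rho}{[q]_\rho^2}.$$

Then (8) reads

$$\forall v\ \ \forall\delta>0\ \ \exists\lambda>1\ \ \forall u\in[\tfrac12,1)\ \ \forall\rho\in(0,1/\lambda]\ \ \exists\rho'\in[\rho,\lambda\rho]:\quad\widetilde\Omega_v(u,\rho')\le\delta .$$

This is also a first-order formula. Effective quantifier elimination [15] gives the result. ∎

The same test applies to finite difference schemes $U^{j+1}(m)=\sum_kA_kU^j(m-b_k')$ in any number of variables. Take $b_k=(1,b_k')$. The averaging argument of Lemma 1 shows that (3) is then equivalent to stability in the maximum norm.

**Theorem 3.** *If (1) is not stable, there is $c>0$ such that $\Gamma(T)\ge c\log T$ for all large $T$.*

**Proof.** Take $\ell$ generic. We may assume that $\Gamma(T)\le\log T$ for arbitrarily large $T$, and we need only consider such $T$. Put $\sigma=T^{-1/2}$. For large $T$, submultiplicativity gives

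$$\Gamma(t)\le\Gamma(T)^{1+t/T}\le\Gamma(T)\mathrm e^{\sigma t/2},\qquad t\ge0 .$$

By (4), the series (6) converges at $\sigma$, and $\|F(\sigma)\|_{\mathcal A}\le C\Gamma(T)$. As these $\sigma$ are arbitrarily small, $q\ne0$ for all $\sigma>0$.

If (K) holds, then (8) fails and Lemma 3 applies. If (K) fails, then $\sup_\theta\|F\|$ grows like a positive power of $1/\sigma$, by (D3). In both cases $\|F(\sigma)\|_{\mathcal A}\ge c\log(1/\sigma)$ for small $\sigma$. ∎

## 5. Asymptotic stability

In this section $\ell$ is generic. Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and $Z=\{\theta\in\mathbb T^d:q(0,\theta)=0\}$.

**Lemma 4.** *If (1) is stable, then $Z$ is a finite union of translates of subtori.*

**Proof.** If $D(0,\theta)$ has a unit null vector $y$, then $\|D(\sigma,\theta)y\|\le C\sigma$. Hence $Z$ is exactly the set where $F(0^+,\theta)\ne0$.

Apply Proposition 1 with $\chi=1$ near $0$. Write $M_j=E_j\sigma^{w_j}$, and let $V_j$ be spanned by the columns of $E_j$ that have weight zero. For small $\xi$,

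$$F(0^+,\theta_0+\xi)=\sum_jg_j(E_j^{-1}\xi)\mathbf 1_{V_j}(\xi).$$

Let $\theta_0+\xi\in Z$, and let $V$ be the intersection of those $V_j$ that contain $\xi$. The right side, restricted to $V$, is continuous at $\xi$. So $q(0,\theta_0+\cdot)$ vanishes on an open subset of $V$, hence on $V$.

Thus $Z$ is covered near each point by finitely many affine subspaces contained in $Z$. Their closures in $\mathbb T^d$ are translates of subtori. Compactness concludes the proof. ∎

**Theorem 4.** *The system (1) is asymptotically stable if and only if it is stable and*

$$\det\Big(I-\sum_kA_k\mathrm e^{-\mathrm i\omega r_k}\Big)\ne0\quad\text{for all }\omega\in\mathbb R. \tag{9}$$

**Proof.** An imaginary root gives a nonzero periodic solution, so (9) is necessary. The converse starts from a Tauberian argument in the manner of [16, 17]. The jumps of $\psi$ in (2) require a further step.

Let $\mathcal W$ be the space of functions $u$ on $\mathbb R$ with finite norm $\sum_j\sup_{[j,j+1]}\|u\|$. By (4), $\|\Xi*u\|_\infty\le C\|u\|_{\mathcal W}$. So the subspace

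$$\mathcal W_0=\{u\in\mathcal W:\ (\Xi*u)(t)\to0\text{ as }t\to+\infty\}$$

is closed. We must show that it contains $\psi$.

Suppose that $\hat u$ is smooth with compact support. By (9), $u=(I\delta_0-\sum A_k\delta_{r_k})*y$ for a Schwartz function $y$, and then $\Xi*u=y$. By density, $\mathcal W_0$ contains all continuous functions with compact support.

Write $Z=Z_1\cup\dots\cup Z_p$ as in Lemma 4. Condition (9) says that the line $\mathbb R\ell$ avoids $Z$. Since $\ell$ is generic, this line meets every translate of a subtorus of codimension at most one. So each $Z_i$ has codimension at least two.

The vectors $h\in\mathbb Z^d$ for which $\mathrm e^{-\mathrm ih\cdot\theta}$ is constant on $Z_i$ thus form a group of rank at least two. The corresponding numbers $h\cdot\ell$ are dense in $\mathbb R$. Given an integer $J$, choose such a vector $h_i$ with $0<h_i\cdot\ell<1/J$, and let $\zeta_i$ be the constant value. Set

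$$\pi_i=\frac1J\sum_{j=0}^{J-1}\zeta_i^{-j}\delta_{jh_i\cdot\ell},\qquad \Pi=(\delta_0-\pi_1)^{*k}*\dots*(\delta_0-\pi_p)^{*k}.$$

Let $\Pi(\sigma,\theta)$ be obtained by replacing each $\delta_{m\cdot\ell}$ with $\mathrm e^{-\sigma m\cdot\ell-\mathrm im\cdot\theta}$. It vanishes to order $k$ on $\{0\}\times Z$. By the Łojasiewicz inequality, $|q|$ is bounded below on $[0,1]\times\mathbb T^d$ by a constant times a power of the distance to that set.

For a large $k$ independent of $J$, the function $\Pi D^{-1}$ is therefore bounded in $C^d(\mathbb T^d)$ as $\sigma\to0$. Its Fourier coefficients stay bounded in $\ell_1$. Hence $\Pi*\Xi$ is a finite measure, and $\Pi*\psi\in\mathcal W_0$.

The measure $\delta_0-\Pi$ is supported in $[0,kp]$, and each of its atoms has modulus at most $2^{kp}/J$. Since $\psi$ has finitely many jumps, all jumps of the right-continuous function $\psi-\Pi*\psi$ are $O(1/J)$. This function is supported in a fixed interval. It is therefore within $O(1/J)$, in $\mathcal W$, of a continuous function with compact support. Letting $J\to\infty$ gives $\psi\in\mathcal W_0$. ∎

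**Corollary 1.** *Let the delays and the entries of the $A_k$ be real algebraic numbers. Then (1) is asymptotically stable if and only if it is stable, $\det(I-\sum_kA_k)\ne0$, and $Z$ is empty or has dimension at most $d-2$. For such data, stability and asymptotic stability are decidable.*

**Proof.** Necessity was shown in the proof of Theorem 4. Conversely, we must check (9) for $\omega\ne0$.

Suppose that $\omega\ell\in Z_i$, where no $Z_i$ is contained in another. In the coordinates $\mathrm e^{-\mathrm i\theta_j}$, the set $Z$ is defined over the real algebraic numbers. Its algebraic points are dense in it, so $Z_i$ contains one. There are thus independent $h,h'\in\mathbb Z^d$ for which $\mathrm e^{-\mathrm i\omega h\cdot\ell}$ and $\mathrm e^{-\mathrm i\omega h'\cdot\ell}$ are algebraic. The ratio $h'\cdot\ell/h\cdot\ell$ is algebraic and irrational. This contradicts the Gelfond–Schneider theorem [18]: for $\lambda\ne0$ and $\beta$ algebraic irrational, $\mathrm e^\lambda$ and $\mathrm e^{\beta\lambda}$ are not both algebraic.

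The vectors $b_k$ are computed by linear algebra in a number field. Theorem 2 decides stability, and the dimension of a semialgebraic set is computable [15]. ∎

**Example 2.** Add one term to the system of [7, Example 1]:

$$x(t)=\tfrac34x(t-r_1)-\tfrac34x(t-r_2)+\kappa\,x(t-r_1-r_2),$$

where $r_1/r_2$ is irrational and $\frac12\le\kappa\le1$. With $z_j=\mathrm e^{-\sigma r_j-\mathrm i\theta_j}$,

$$q=(1-\tfrac34z_1)\big(1-z_2B(z_1)\big),\qquad B(z)=\frac{\kappa z-3/4}{1-3z/4}.$$

On the unit circle,

$$|1-\tfrac34z|^2\,(1-|B(z)|^2)=(1-\kappa)(1+\kappa-\tfrac32\operatorname{Re}z).$$

So $|B|\le1$ in the disc, and (K) holds. For $\frac12<\kappa<1$, $q$ has no zero in the closed bidisc, and the system is exponentially stable. The two endpoints behave differently.

For $\kappa=1$, the set $Z$ is the curve $z_2B(z_1)=1$, which is not straight. The system is unstable by Lemma 4.

For $\kappa=\frac12$, we have $Z=\{(0,\pi)\}$. Near this point, $|q|\asymp\sigma+|\xi_1+\xi_2|+\xi_1^2$, where $\xi=\theta-(0,\pi)$. If $v_1+v_2\ne0$, this gives $S_v\le C\sigma(\sigma+\rho)^{-2}$. If $v_1+v_2=0$, then $|\partial_vq|\le C|q|^{1/2}$ and $S_v\le C\sigma(\sigma+\rho^2)^{-3/2}$. So (V) holds. Condition (9) holds because $r_1/r_2$ is irrational, and the system is asymptotically stable. It is not exponentially stable, since $Z\ne\emptyset$.

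## 6. Robustness

### 6.1. Variations of the delays

The next result extends the Hale–Silkowski theorem from exponential stability to Lyapunov stability.

**Corollary 2.** *For given matrices $A_k$, the following are equivalent:*

*i) (1) is stable for one family of rationally independent delays;*

*ii) (1) is stable for all delays in some nonempty open subset of $(0,\infty)^N$;*

*iii) (1) is stable for all positive constant delays;*

*iv) (K) and (V) hold for $D=I-\mathrm e^{-\sigma}\sum_kA_k\mathrm e^{-\mathrm i\theta_k}$.*

**Proof.** Let the $b_k$ be the standard basis of $\mathbb Z^N$. By Lemma 1, i) implies (3), and (3) implies iii). Clearly iii) implies ii), and ii) implies i). Theorem 1 with $\ell=(1,\dots,1)$ shows that iv) is equivalent to (3). ∎

### 6.2. Parametric uncertainties

**Corollary 3.** *Fix $b$, and let $\ell\in\Lambda$ be generic. Given matrices $A_k$ with rational entries and rational bounds $\delta_k$, it is decidable whether all systems with constant coefficients $A_k+\Delta_k$, $\|\Delta_k\|\le\delta_k$, are stable.*

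**Proof.** The question is whether a given semialgebraic set is contained in $\mathcal S_b$. Apply Theorem 2 and quantifier elimination. ∎

## Appendix. Proof of Proposition 1

We first show that $G$ is smooth on dyadic boxes, and then that its limit at each scale is Hölder continuous. We subtract these limits one at a time, as in profile decompositions [19], and show that the process stops. Throughout, $\sigma$ is small.

### A.1. Regular functions

A function $H$ on $(\mathbb R\setminus\{0\})^J$ is called *Marcinkiewicz* if its weak derivatives $(z_1\partial_1)^{\alpha_1}\cdots(z_J\partial_J)^{\alpha_J}H$ are bounded for $|\alpha|\le4d$. These bounds are invariant under dilation of each variable.

A function on $\mathbb R^d$ is *regular* if it equals $H(L_1\xi,\dots,L_J\xi)$ off the kernels of some nonzero linear forms $L_j$, with $H$ Marcinkiewicz. For a *regular family*, the forms are fixed and the bounds are uniform. Sums of regular families are regular. Put

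$$K_\epsilon=\{y\in\mathbb R^d:\ y_d\ne0,\ |y_{i+1}|<\epsilon|y_i|\text{ for }i<d\}.$$

**Lemma 5.** *i) Let $\epsilon(E)>0$ be given for each $E\in GL_d(\mathbb R)$. There are finitely many $E_j$, and functions $\psi_j$ whose sum is $1$ off finitely many hyperplanes, such that $\psi_j\circ E_j$ is Marcinkiewicz and vanishes outside $K_{\epsilon(E_j)}$.*

*ii) If $R$ is a regular family, then for each $E$ there is $\epsilon(E)$ such that $R\circ E$ satisfies uniform Marcinkiewicz bounds on $K_{2\epsilon(E)}$. For this choice, the functions $(\psi_jR)\circ E_j$ are uniformly Marcinkiewicz.*

**Proof.** i) We use induction on $d$, the case $d=1$ being trivial. For a unit vector $e$, apply the induction hypothesis in $e^\perp$ to the function $E'\mapsto\epsilon(e,E')$. This gives bases $E'_{e,j}$ and functions $\psi'_{e,j}$.

On a small conic neighbourhood of the line $\mathbb Re$, the coordinates in each of the bases $(e,E'_{e,j})$ satisfy $|y_2|<\epsilon(e,E'_{e,j})|y_1|$. Take a finite smooth partition of unity $(\phi_e)$, homogeneous of degree zero and subordinate to these neighbourhoods. The products $\phi_e(\xi)\,\psi'_{e,j}(\xi-(\xi\cdot e)e)$ have the required properties.

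ii) For small $\epsilon$, each $L_j(Ey)$ is comparable on $K_{2\epsilon}$ to its first nonzero term. So $|y_i\partial_i(L_jEy)|\le C|L_jEy|$ there, and the chain rule gives the bounds. ∎

**Lemma 6.** *i) Let $R$ belong to a regular family, with $\|R(\xi)\|\le\delta(1+|\xi|)^{-\gamma}$ and $\gamma>0$. Then*

$$\int_{|x|\le T}\|\check R(x)\|\,dx\le C\delta^{1/2}(\log T)^d,\qquad T\ge2,$$

*where $C$ depends only on the family and on $\gamma$.*

*ii) If $g$ is regular, uniformly Hölder continuous and $O(|\xi|^{-\gamma})$ at infinity, with $\gamma>0$, then $\check g\in L_1$.*

**Proof.** i) By Lemma 5, we may assume that $R$ is Marcinkiewicz in the coordinates $y$. Split it smoothly into pieces $R_k$, $k\in\mathbb Z^d$, supported where $|y_i|\asymp2^{k_i}$.

After rescaling to unit size, $R_k$ has bounded derivatives up to order $4d$. By interpolation, its derivatives up to order $2d$ are at most $C\|R_k\|_\infty^{1/2}$. Integration by parts gives

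$$\|\check R_k(x)\|\le C\|R_k\|_\infty^{1/2}\prod_i\frac{2^{k_i}}{(1+2^{k_i}|x_i|)^2}.$$

The required integral is therefore at most

$$C\delta^{1/2}\sum_{k\in\mathbb Z^d}\prod_i\min(1,T2^{k_i})\,(1+2^{k_i})^{-\gamma/(2d)}\le C\delta^{1/2}(\log T)^d .$$

ii) Let $\phi$ be a Schwartz function of integral $1$, with $\check\phi$ supported in $|x|<\frac12$. Put $\phi_T=T^d\phi(T\,\cdot)$ and $R_T=g-g*\phi_T$. Decompose $g$ by Lemma 5, and apply to each term the identity

$$y_i\partial_i(H*\phi_T)=(y_i\partial_iH)*\phi_T+H*\partial_i(y_i\phi_T).$$

This shows that $(R_T)_{T\ge2}$ is a regular family. Hölder continuity and decay give $\|R_T(\xi)\|\le CT^{-\gamma'}(1+|\xi|)^{-\gamma'}$ for some $\gamma'>0$. Since $\check R_T=\check g$ for $|x|\ge T/2$, part i) yields

$$\int_{T/2\le|x|\le T}\|\check g\|\le CT^{-\gamma'/2}(\log T)^d .$$

Sum over dyadic $T$, and apply i) to $g$ itself on $|x|\le2$. ∎

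### A.2. Limits at a scale

Let $R(\sigma,\xi)$ be a bounded definable regular family, and let $M=E\sigma^w$ be a scale. By (D3), the limit

$$R_M(y)=\lim_{\sigma\to0}R(\sigma,M(\sigma)y)$$

exists and is definable.

For each form $L$ of $R$, there is a rational $u_L\ge0$ such that $\sigma^{-u_L}L\circ M$ tends to a nonzero form $L^M$. This form satisfies $L^M\circ\sigma^w=\sigma^{u_L}L^M$. By dilation invariance and the Arzelà–Ascoli theorem, $R_M$ is regular with forms $L^M$. The convergence holds locally in $C^2$ off their kernels. By the homogeneity of the $L^M$, the family $R_M\circ M(\sigma)^{-1}$ is also regular.

For the resolvent there is an explicit formula. Expand the pair $(q,a)(\sigma,\theta_0+Ey)$ in monomials $\sigma^ky^\alpha$. Let $\nu$ be the least value of $k+w\cdot\alpha$ that occurs. Then

$$\sigma^{-\nu}(q,a)(\sigma,\theta_0+My)\longrightarrow(q_M,a_M)(y), \tag{10}$$

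locally uniformly on $\mathbb C^d$, where the limit collects the minimizing monomials. By (K), $\|a_M\|\le C|q_M|$ on $\mathbb R^d$, so $q_M\not\equiv0$. Where $q_M\ne0$, the function $F(\sigma,\theta_0+My)$ tends to $a_M/q_M$ with all its derivatives.

### A.3. Regularity of the resolvent

From now on we assume (K) and (T).

**Lemma 7.** *If $0<w_1<\dots<w_d$, then $q_M$ has no zero in $(\mathbb R\setminus\{0\})^d$.*

**Proof.** Suppose that $y^0$ is such a zero. Choose an integer $\beta_0>0$ such that $W=\beta_0w$ has integer components. Consider the entire function

$$Q(s,t,\eta)=q\big(s,\theta_0+Et^W(y^0+\eta)\big)=\sum c_{kj\alpha}s^kt^j\eta^\alpha .$$

For $\beta,\mu\ge0$, put

$$\nu(\beta,\mu)=\min\{k\beta+j+|\alpha|\mu:\ c_{kj\alpha}\ne0\}.$$

By Dickson's lemma, this is the minimum of finitely many affine functions. Since $q(\cdot,\theta_0)\not\equiv0$, we have $\nu(0,\mu)=0$. For rational $\beta>0$ and $\mu\ge0$, the function $t^{-\nu}Q(t^\beta s,t,t^\mu\eta)$ tends, as $t\to0$, to the sum $Q_{\beta,\mu}(s,\eta)$ of the minimizing terms. The convergence is locally uniform in the complex variables $(s,\eta)$.

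*The function $\nu$ depends on $\mu$.* The function $Q_{\beta_0,0}(\cdot,0)$ is a limit of functions with no zero in $\operatorname{Re}s>0$. Its value at $s=1$ is $q_M(y^0)=0$. By Hurwitz's theorem it vanishes identically. So all minimizing terms at $(\beta_0,0)$ have $\alpha\ne0$, and $\nu(\beta_0,\mu)>\nu(\beta_0,0)$ for $\mu>0$.

*It has an oblique edge.* Suppose that, in the open quadrant, all edges between the affine pieces of $\nu$ were parallel to the axes. The derivative $\partial_\beta\nu$ does not jump across an edge on which $\mu$ is constant. It would thus be independent of $\mu$ for all but finitely many $\beta$. As $\nu(0,\mu)=0$, the function $\nu$ would not depend on $\mu$.

Hence there is an edge $\Sigma$, with dense rational points, on which neither $\beta$ nor $\mu$ is constant. After shrinking $\Sigma$, the minimizing terms are the same at all its points. Two of them have the same $k$ if and only if they have the same $|\alpha|$. So on $\Sigma$,

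$$Q_{\beta,\mu}(s,\eta)=\sum_ks^kP_k(\eta),$$

where at least two $P_k$ are nonzero, and the nonzero $P_k$ are homogeneous of distinct degrees.

*The edge gives a nonconstant limit.* Let $\Theta=\sigma\partial_\sigma q/q=\operatorname{tr}(F\,\partial_\sigma D)$. At each rational point of $\Sigma$,

$$\Theta\big(t^\beta,\theta_0+Et^W(y^0+t^\mu\eta)\big)\longrightarrow h(\eta):=\frac{\sum_kkP_k(\eta)}{\sum_kP_k(\eta)}, \tag{11}$$

with all derivatives, where the denominator is nonzero. The nonzero $P_k$ are linearly independent, so $h$ is not constant. The limit is unchanged if $t^\beta$ is replaced by $t^\beta(1+o(1))$.

Put $p=(W_iy_i^0)_{i\le d}$ and $t'=t(1+\kappa t^\mu)$, with $\kappa\in\mathbb R$. Then

$$t'^W(y^0+t'^\mu\eta)=t^W\big(y^0+t^\mu(\eta+\kappa p+o(1))\big).$$

Applying (11) with $t$ and with $t'$ gives $h(\eta+\kappa p)=h(\eta)$. No component of $p$ vanishes. Hence $h$ depends on at least two of the variables $\eta_i$.

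*Contradiction.* Since the $W_i$ are distinct and $\beta$ varies on $\Sigma$, the ratio $c_i=(W_i+\mu)/\beta$ is constant on $\Sigma$ for at most one $i$. Choose $i$ such that $c_i$ is not constant and $\partial_ih\not\equiv0$. Let $v$ be the $i$-th column of $E$.

Fix a compact real segment in the direction $\eta_i$ on which $\partial_ih$ and the denominator in (11) do not vanish. We have $|\partial_v\Theta|\le C\|\partial_vF\|+C$. So (11), with $\sigma=t^\beta$, shows that the value of $c_i$ at each rational point of $\Sigma$ is a $(v,\delta)$-exponent. The number $\delta$ does not depend on the point, because $h$ does not. This contradicts (T). ∎

**Lemma 8.** *If $\chi$ has small enough support, then $G$ is a regular family.*

**Proof.** Fix $E$. We claim that, for some $\epsilon$, the function $F(\sigma,\theta_0+Ey)$ satisfies uniform Marcinkiewicz bounds on the set $\{\sigma<\epsilon,\ |y|<\epsilon,\ y\in K_\epsilon\}$.

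Otherwise, (D2) gives a definable curve along which one of the derivatives is unbounded, while $\sigma$, $y$ and all the ratios $y_{i+1}/y_i$ tend to $0$. By (D3), this curve can be written as $y=\sigma^w\eta(\sigma)$, with

$$0<w_1<\dots<w_d,\qquad \eta(\sigma)\to\eta^0\in(\mathbb R\setminus\{0\})^d .$$

By Lemma 7 and (10), $F(\sigma,\theta_0+E\sigma^w\eta)$ converges with all its derivatives near $\eta^0$. Since $y_i\partial_{y_i}=\eta_i\partial_{\eta_i}$, this is a contradiction.

Apply Lemma 5 i) with half of these values of $\epsilon$. Only finitely many $E_j$ occur. If $\chi$ has small enough support, each $(\psi_jG)\circ E_j$ is therefore uniformly Marcinkiewicz. ∎

**Lemma 9.** *For every scale $M$, the limit $G_M$ agrees, off finitely many hyperplanes, with a uniformly Hölder continuous function.*

**Proof.** Put $g=G_M$. Let $\varrho(y)$ be the distance from $y$ to the union of the kernels of the forms $L^M$. Regularity gives $\|\nabla^jg\|\le C\varrho^{-j}$ for $j=1,2$. We claim that, for each $i$,

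$$\sup\{\tau\|\partial_ig(y)\|:\ \varrho(y)=\tau\}\longrightarrow0\qquad(\tau\to0). \tag{12}$$

Suppose not. By (D3) and the bound on $\nabla^2g$, there is $\delta>0$ with the following property. For every small $\tau$, some segment of direction $y_i$ and half-length $\delta\tau$ avoids the hyperplanes, and $\|\partial_ig\|\ge3\delta/\tau$ on it.

By local $C^1$ convergence, $y\mapsto G(\sigma,My)$ has such a segment, with the bound $2\delta/\tau$, for all $\sigma<\sigma_0(\tau)$. The largest admissible $\sigma_0(\tau)\le1$ is positive and definable. So $\sigma_0(\tau)\ge\tau^{C}$ for small $\tau$.

Take $\tau=\sigma^\epsilon$ with $0<\epsilon<1/C$, and let $v$ be the $i$-th column of $E$. Since $\|\partial_vG\|\le\|\partial_vF\|+C$, every such $w_i+\epsilon$ is a $(v,\delta)$-exponent. This contradicts (T) and proves (12).

By (12) and (D3), $\|\nabla g\|\le C(1+\varrho^{\gamma-1})$ for some $\gamma\in(0,1)$. The hyperplanes cut $\mathbb R^d$ into open convex cones, called chambers. Fix a vector $e$ in a chamber. Then $\varrho(y+te)\ge t/C$ for all $y$ in that chamber and $t>0$. For two points $y,y'$ of the chamber at distance $t\le1$, integrate along

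$$y\ \to\ y+te\ \to\ y'+te\ \to\ y' .$$

This gives $\|g(y)-g(y')\|\le Ct^\gamma$.

It remains to match the chambers. Where $q_M\ne0$, we have $g(y)=\chi(M(0^+)y)\,a_M(y)/q_M(y)$. Let $L$ define one of the hyperplanes, and let $L^k$ be the largest power that divides $q_M$. It also divides $a_M$, since $\|a_M\|\le C|q_M|$. So $a_M/q_M$ extends analytically across a dense subset of the hyperplane.

The continuous extensions of $g$ from two adjacent chambers thus agree on their common wall. Any two chambers whose closures contain a given point are joined through walls containing that point. Hence $g$ has a continuous extension to $\mathbb R^d$, and this extension is uniformly Hölder. ∎

### A.4. Extraction of the scales

Call a family $R$ *admissible* if it has the following properties:

- it is definable, regular and continuous in $\xi$;
- $\|R(\sigma,\xi)\|\le C(1+|\xi|)^{-\gamma}$ for some $\gamma>0$;
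- each $R_M$ agrees off finitely many hyperplanes with a uniformly Hölder function.

We identify $R_M$ with this Hölder function, which is definable. By Lemmas 8 and 9, $G$ is admissible.

**Lemma 10.** *Let $R$ be admissible, and suppose that it does not tend uniformly to $0$. Then there is a scale $M$ such that $R_M$ is nonzero and vanishes at infinity.*

**Proof.** Take $E_j$ and $\epsilon_j=\epsilon(E_j)$ from Lemma 5 ii), and put

$$\mathcal V(\delta,\sigma)=\max_j\ \sup\{|y_1\cdots y_d|:\ y\in K_{\epsilon_j},\ \|R(\sigma,E_jy)\|>\delta\},$$

with $\sup\emptyset=0$. This is finite by the decay of $R$. The cones $E_jK_{\epsilon_j}$ have dense union. So for some $\delta>0$, it is positive for all small $\sigma$. By (D3), there is a least exponent $\nu$ among those of the functions $\mathcal V(\delta,\cdot)$, $\delta>0$. Let it be attained at $\delta_0$.

By (D2), there are an index $j$ and a definable curve $y(\sigma)\in K_{\epsilon_j}$ with $\|R(\sigma,E_jy)\|>\delta_0$ and $|y_1\cdots y_d|\asymp\sigma^\nu$. The curve is bounded. Hence $y=\sigma^w\eta(\sigma)$, where

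$$w\in\mathbb Q_{\ge0}^d,\qquad \textstyle\sum_iw_i=\nu,\qquad \eta(\sigma)\to\eta^0\in(\mathbb R\setminus\{0\})^d .$$

Let $M=E_j\sigma^w$. The Marcinkiewicz bounds on $K_{2\epsilon_j}$ make $R(\sigma,M\eta)$ uniformly Lipschitz near $\eta^0$. So $R_M\ne0$.

Now fix $\delta>0$. For small $\sigma$, every $\xi$ with $\|R(\sigma,\xi)\|>\delta$ satisfies

$$|L_1\xi\cdots L_d\xi|\le C_\delta\sigma^\nu,$$

where $L_1,\dots,L_d$ are the rows of one of the matrices $E_j^{-1}$. Since $|\det M|\asymp\sigma^\nu$, we have $\sum_iu_{L_i}\le\nu$, with equality exactly when the $L_i^M$ are independent.

Substitute $\xi=My$ and let $\sigma\to0$. Up to a null set, $\{\|R_M\|>\delta\}$ is then contained in finitely many sets

$$\{y:\ |L_1^My\cdots L_d^My|\le C_\delta\},\qquad L_1^M,\dots,L_d^M\text{ independent}.$$

The measure of the intersection of such a set with a ball of fixed radius tends to $0$ as the centre tends to infinity. By uniform continuity, each point where $\|R_M\|>2\delta$ is the centre of a ball of fixed radius on which $\|R_M\|>\delta$. These points therefore form a bounded set. ∎

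Call two scales $M,M'$ *equivalent* if $M^{-1}M'$ tends to an invertible matrix $B$. In that case $R_{M'}=R_M\circ B$. Call a function *degenerate* if it is invariant under the translations along some line.

**Lemma 11.** *The limit $G_M$ is degenerate for all scales $M$ outside finitely many equivalence classes.*

**Proof.** Let $L$ range over the forms of $G$. If the $L^M$ do not span the dual space, then $G_M$ is degenerate. Otherwise, choose $L_1,\dots,L_d$ with independent $L_i^M$. Then $M$ is equivalent to $E\sigma^u$, where $E^{-1}$ has rows $L_i$ and $u_i=u_{L_i}$. So finitely many matrices $E$ suffice.

Fix $E$, and let $M=E\sigma^w$. The monomials retained in (10) are those on one face of the Newton polyhedron of $(q,a)(\sigma,\theta_0+Ey)$. This polyhedron has finitely many faces.

Suppose that $w\ne w'$ select the same face and have the same zero components. Then $g=G_M$ is invariant under $\tau^{u}$ for all $\tau>0$, where now $u=w-w'$. We use Mautner's argument [20]. Choose $i$ with $u_i\ne0$, and let $e_i$ be the $i$-th basis vector. Then

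$$g(y+te_i)-g(y)=g(\tau^uy+\tau^{u_i}te_i)-g(\tau^uy).$$

By uniform continuity, the right side tends to $0$ as $\tau^{u_i}\to0$. So $g$ is degenerate. Each face and each set of zero components therefore gives at most one $w$ with a nondegenerate limit. ∎

**Proof of Proposition 1.** We first make two observations.

A nonzero function $g$ vanishing at infinity is not a finite sum of degenerate functions. Otherwise, choose invariance directions $h_i$ of the summands in a common open half-space. The product of the difference operators with steps $th_i$ annihilates $g$. Letting $t\to\infty$ gives $g=0$.

Next, let $g=R_M$ be given by Lemma 10, and let $M'$ be any scale. If $M^{-1}M'$ is unbounded, then $(g\circ M^{-1})_{M'}=0$. Otherwise $M^{-1}M'$ tends to a matrix $B$, and $(g\circ M^{-1})_{M'}=g\circ B$. This limit is always Hölder, and it is degenerate unless $M'$ is equivalent to $M$. By (D3), $g$ decays like a power. Since $M$ is bounded, it follows with Section A.2 that $R-g\circ M^{-1}$ is admissible.

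Put $G^0=G$. As long as $G^{j-1}$ does not tend uniformly to $0$, choose $M_j$ by Lemma 10 and set

$$g_j=(G^{j-1})_{M_j},\qquad G^j=G^{j-1}-g_j\circ M_j^{-1}.$$

Then $(G^j)_{M_j}=0$. Suppose that $M_j$ is equivalent to an earlier $M_i$, with $i$ as large as possible. Then $(G^i)_{M_j}=0$, so

$$g_j=-\sum_{i<k<j}(g_k\circ M_k^{-1})_{M_j}.$$

This is a sum of degenerate functions, which is impossible. Hence the $M_j$ are pairwise inequivalent.

It follows that $G_{M_j}$ equals $g_j$ plus degenerate functions. So $G_{M_j}$ is not degenerate. By Lemma 11, the process stops after a finite number $J$ of steps. This proves i).

By (D3) and admissibility, $\|G^J(\sigma,\xi)\|\le C\sigma^\gamma(1+|\xi|)^{-\gamma}$ for some $\gamma>0$. By Lemma 6 ii), each $\check g_j$ is integrable. Its $L_1$-norm is unchanged when $g_j$ is composed with an invertible linear map. With $T=\sigma^{-d-1}$, Lemma 6 i) gives

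$$\int_{|x|\le T}\|\check G\|\le\sum_{j\le J}\|\check g_j\|_{L_1}+C\sigma^{\gamma/2}\big(\log(1/\sigma)\big)^d .$$

Finally, (5) gives $\|\check G(\sigma,x)\|\le C(\sigma|x|)^{-d-1}$. The integral over $|x|>T$ is thus at most $C\sigma^{-d-1}/T=C$. This proves ii). ∎
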